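# Minimax Rates for Distributed Optimization with a Fixed Random Quantizer under Relaxed Global Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In many decentralized methods, the only message an agent sends is its current iterate, randomly rounded to a fixed grid of spacing $\Delta$. We determine how accurate any method of this kind can be. Consider $n$ agents in dimension $d$, with gradient noise $\sigma$ and curvature $\mu$. On every graph of bounded degree and for every $p\ge2$, the optimal squared $L^p$ error after $k$ iterations is asymptotically

$$\frac1k\Big[\frac{\sigma^2}{n\mu^2}+\Delta^2\big(d+d^{2/p}\,\Phi_p\big)\Big],$$

up to logarithmic factors. Here $\Phi_p$ is an extremal length of the graph. It equals the inverse minimum cut for $p=2$ and the square root of the largest effective resistance for $p=4$, and it tends to the diameter as $p\to\infty$. The lower bound allows arbitrary memory and computation. The upper bound works with a one-bit quantizer, under either the restricted secant inequality (RSI) or the Polyak–Łojasiewicz (PL) inequality. It depends polynomially on the condition number in general, and logarithmically when the objective is twice differentiable at a unique minimizer.

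## 1 Introduction

The simplest way to run distributed optimization over finite-bit links is to let each agent broadcast an unbiased rounding of its iterate. The encoder has no memory and never changes. Its noise, however, does not vanish as the agents approach a solution.

Successive analyses of this model have improved the attainable rate (Reisizadeh et al., 2019; Doan et al., 2021). Dutta and Doan (2024) reached $O(1/k)$ when the agents share a minimizer. Sarkar, Raghuvanshi, Chakrabarti and Baranwal (2026) removed that hypothesis under RSI with the primal–dual method `q-PDGD`, and studied how resolution, gradient noise and connectivity combine in the error. Their network dependence is steep: in their small-stepsize bound, the coefficient of $\Delta^2$ grows like $n^{10}$ on a ring. Under PL they reach only a neighborhood of the optimum. All of these results are upper bounds, so they do not say which costs are intrinsic.

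We identify the intrinsic costs. Our main contributions are:

- **A lower bound for all algorithms.** The quantizer forces an error of order $d\Delta^2/k$, however small the gradient noise is. Gradient noise and quantization together force a further term proportional to $\Phi_p$.
- **A matching method under RSI and PL.** The algorithm `q-SigGD` converges exactly at rate $O(1/k)$, with linear speedup and the optimal network dependence up to logarithms. A Newton variant removes the polynomial dependence on the condition number.
- **The network scaling law.** In mean square, every connected graph is as good as the complete graph, up to a logarithm. On a ring the network costs $n^{1-2/p}$. On an $m$-dimensional torus a polynomial cost appears exactly when $p>2m$. On bounded-degree graphs, sub-Gaussian error bars cost the diameter.

## 2 Related Work

Randomly rounding the state was studied for consensus by Aysal et al. (2008), and for optimization in the works above. Another line of work encodes differences from a reference point at a shrinking scale, so that the quantization error vanishes (Koloskova et al., 2019; Richtárik et al., 2021; Michelusi et al., 2021). Those encoders lie outside our model. We borrow their use of differences as an inner code.

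Known lower bounds count rounds with exact messages (Scaman et al., 2017), bits with unrestricted encoders (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021), or uses of noisy channels (Rajagopalan and Schulman, 1994; Ayaso et al., 2010). Closest to ours is the bound of Xu and Raginsky (2017), in which computation time is at least of the order of the diameter divided by a contraction coefficient of the channels. Their technique goes back to Evans and Schulman (1999), and was put in percolation form by Polyanskiy and Wu (2017). We build on that technique. Here, however, the channel input is limited only by a moment of the optimization error, and moment constraints need not give any contraction coefficient below one (Polyanskiy and Wu, 2016). Our new ingredients are a contraction inequality with an additive penalty and a percolation process scheduled by an extremal potential.

Extremal length on networks is due to Duffin (1962). Albin et al. (2015) show how it interpolates between cuts, resistance and distance. Communicating through costly actions is familiar in control and in bandits (Witsenhausen, 1968; Boursier and Perchet, 2019). Using feedback to spend power only on rare corrections is also classical; see Gallager and Nakiboğlu (2010).

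## 3 Notations & Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Throughout, $p\ge2$ and $q=p/2$. The letter $c$ denotes a positive absolute constant, and $C_p$ a constant bounded by a polynomial in $p$. Both may change from line to line. Mutual information $I$ and binary entropy $H_2$ are in nats. For a function $f$ with minimum $f^*$ and minimizer set $X^*$, let $\operatorname{Proj}(x)$ be a nearest point of $X^*$ and let $\operatorname{dist}(x)=\|x-\operatorname{Proj}(x)\|$.

**Definition 1.** The function $f$ satisfies RSI with constant $\mu$ if $\langle\nabla f(x),x-\operatorname{Proj}(x)\rangle\ge\mu\operatorname{dist}(x)^2$ for all $x$.

**Definition 2.** The function $f$ satisfies PL with constant $\mu$ if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

For smooth $f$, PL implies $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x)^2$ (Karimi et al., 2016). Hence either condition gives

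$$\mu\operatorname{dist}(x)\le\|\nabla f(x)\|.\tag{1}$$

We also use the following inequality for random vectors (Ricard and Xu, 2016; Huang et al., 2020, Proposition 4.3):

$$\mathbb E[Y\mid X]=0\quad\Longrightarrow\quad\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{2}$$

**Definition 3.** For a connected graph $(\mathcal V,\mathcal E)$, let

$$\Phi_p=\max_{\varphi:\mathcal V\to\mathbb R\text{ nonconstant}}\ \frac{\max\varphi-\min\varphi}{\big(\sum_{ij\in\mathcal E}|\varphi(i)-\varphi(j)|^{q}\big)^{1/q}}.$$

Thus $1/\Phi_2$ is the edge connectivity, and $\Phi_4^2$ is the largest effective resistance between two vertices.

## 4 Problem Setup and the `q-SigGD` Algorithm

Agents $1,\dots,n$, with $n\ge2$, minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$. Sarkar et al. use the sum instead of the average, so their constant $\nu$ is our $n\mu$.

**Network Model.** The graph is undirected and connected, with maximum degree $g$ and diameter $D$.

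**Random Quantization Model.** Fix a range $[l,u]$ and $b\ge1$ bits. The grid consists of $2^b$ points from $l$ to $u$ with spacing $\Delta=(u-l)/(2^b-1)$. The quantizer $Q$ projects each coordinate onto $[l,u]$. It then rounds that coordinate, independently and without bias, to one of the two adjacent grid points.

**Definition 4.** In a *quantized-state algorithm*, agent $i$ does three things at iteration $k=0,1,\dots$. It chooses an iterate $x_i(k)$. It makes one stochastic gradient query, at any point. It broadcasts $Q(x_i(k))$, whose value it also sees. Its choices are arbitrary measurable functions of random coins, its earlier query answers, and the earlier broadcasts of itself and its neighbors. The graph and the problem parameters may be known.

This class contains `q-PDGD` with every choice of gains and stepsizes. Let $\bar x(k)$ be the mean iterate, and define the error and the risk by

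$$e_i(k)=\|x_i(k)-\operatorname{Proj}(\bar x(k))\|,\qquad \mathcal R_p=\limsup_{k\to\infty}\ k\max_i\|e_i(k)\|_p^2 .$$

We require exact convergence: we set $\mathcal R_p=\infty$ unless $e_i(k)\to0$ almost surely for every $i$. For $p>2$ this convention changes nothing, by the Borel–Cantelli lemma.

### 4.1 Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\emptyset\ne X^*\subseteq[l,u]^d$.

**Assumption 2.** The average $f$ satisfies RSI or PL with a constant $0<\mu\le L$. We write $\kappa=L/\mu$.

**Assumption 3.** A query by agent $i$ at $y$ returns $\nabla f_i(y)+\zeta$, computed from a fresh independent sample. Here $\mathbb E\zeta=0$ and $\|\zeta\|_p\le\sqrt{p-1}\,\sigma$, with $\sigma>0$.

For $p=2$, Assumption 3 is the usual variance bound. The local costs may be nonconvex, and their gradients may vary along $X^*$.

### 4.2 The Signalling Algorithm

All agents hold a common estimate $y$. A silent agent sets $x_i(k)=y$. An agent speaks by perturbing its first coordinate.

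Write the projection of $y_1$ onto $[l,u]$ as $\tau+\pi\Delta$, where $[\tau,\tau+\Delta]$ is a grid cell and $\pi\in[0,1]$. Placing the first coordinate at $\tau+\pi'\Delta$ broadcasts a Bernoulli$(\pi')$ variable.

**Lemma 1 (error-free signalling).** For every $m\ge1$, the speaker can choose $\pi_1,\dots,\pi_m$ adaptively so that its neighbors decode one bit with certainty, and $\|\pi_r-\pi\|_{2p}\le3\sqrt{(4p+4)/m}$ for all $r$.

Let $w=\lceil\log_2(2nd\kappa)\rceil$. To send an integer in a slot of $m$ iterations, cut its sign and binary digits into blocks of $w-1$ bits, and add a continuation bit to each block. Each bit of block $j$ is sent in $\lfloor m/(2j^2w)\rfloor$ iterations.

Short slots require large perturbations, while long slots delay information. The next lemma balances the two. Put

$$\Lambda_2=d,\qquad\Lambda_p=d+(gd)^{2/p}\,\Phi_p\log n\quad(p>2).$$

A *timed tree* is a rooted spanning tree with durations $\lambda_i\in(0,1/d]$, equal to $1/d$ at the root. Let $H_i$ be the total duration on the path from $i$ to the root, counting $i$ but not the root. We require $H_i\le1$ for all $i$.

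**Lemma 2 (random timed tree).** Some finitely supported distribution on timed trees satisfies $(d\,\mathbb E\lambda_i^{1-q})^{1/q}\le C_p\Lambda_p$ for every $i$.

Let $\lambda_0$ be the smallest duration in its support. Agent 1 draws a timed tree and an independent offset $U$, uniform on the multiples of $1/\lceil1/\lambda_0\rceil$ in $[0,1)$. This finite message is flooded once at the start, using iterates on the grid.

The subroutine $\mathrm{AVG}(y')$ estimates $\nabla f(y')$. Its $t$-th call has a length $M=M_t$ and takes $6M$ iterations. Each agent keeps a vector $v_i$, initially zero.

> **AVG$(y')$**
>
> 1. In the first $M$ iterations, agent $i$ averages $M$ gradients at $y'$. It clips each coordinate to $[-2^{t^2},2^{t^2}]$ and calls the result $\hat g_i$.
> 2. Let $\delta=\sigma/(\kappa\sqrt{dnM})$. Agent $i$ rounds $(\hat g_i-v_i)/\delta$ to a nearest integer vector $z_i$, and sets $v_i\leftarrow v_i+\delta z_i$.
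> 3. Measure time from the start of the call in units of $M$ iterations. Agent $i$ speaks in half-open slots of duration $\lambda_i$. For each coordinate $j=0,\dots,d-1$:
>    - a non-root agent starts sending its subtree sum at time $U+2+j/d-H_i$;
>    - the root starts sending the total at time $U+3+j/d$;
>    - a non-root agent starts relaying the total at time $U+3+(j+1)/d+H_i-\lambda_i$.
> 4. Every agent now knows $\sum_iz_i$. It updates its copy of $\frac1n\sum_iv_i$, which is the output.

Each slot begins after the slots it depends on have ended. The slots of one agent are disjoint because $\lambda_i\le1/d$.

Under PL set $(h,\chi)=(1/L,\kappa)$. Under RSI set $(h,\chi)=(\mu/L^2,\kappa^2)$. Let $M_0$ be a sufficiently large integer, as specified in Appendix A.4.

> **`q-SigGD`.** Start from $y=0$. Repeat $y\leftarrow y-h\,\mathrm{AVG}(y)$, with $M_t=M_02^{\lfloor t/\lceil4\chi\rceil\rfloor}$.

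The Newton variant also keeps a matrix $\hat H$, initially zero. Its parameters $N,T,\Gamma$ are given in Appendix A.5, and $N$ divides $M_0$.

> **`q-SigNewton`.** Start from $y=0$. In epoch $r$, put $M=M_02^r$, $\varepsilon=\sigma/(\mu\sqrt{nM})$ and $j=r\bmod d$.
>
> 1. Compute $G_1=\mathrm{AVG}(y)$ and $G_2=\mathrm{AVG}(y+\Gamma\varepsilon\mathbf e_j)$. Replace column $j$ of $\hat H$ by $(G_2-G_1)/(\Gamma\varepsilon)$.
> 2. If all singular values of $\hat H$ are at least $\mu/2$, let $y'=y-\hat H^{-1}G_1$. Otherwise let $y'=y$. Compute $G_3=\mathrm{AVG}(y')$. These three calls have length $M$.
> 3. If $\|G_3\|\le T\mu\varepsilon$, accept $y'$. Otherwise take $N$ gradient steps of size $h$ from $y$, using calls of length $M/N$. The result replaces $y$ at the end of the epoch.

Skipped calls keep their indices and their time, during which all agents are silent.

## 5 Key Results and Convergence Analysis

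We begin with the limit that every algorithm faces.

**Theorem 1.** Let $A=\Delta^2d^{2/p}\Phi_p$. For every quantized-state algorithm, there is an instance satisfying Assumptions 1–3 on which

$$\mathcal R_p\ \ge\ c\left(\frac{\sigma^2}{n\mu^2}+d\Delta^2+\frac{A}{g^2\log(e+n^2\mu^2A/\sigma^2)}\right).$$

The instance has $f_i(x)=\frac\mu2\|x-\theta_i\|^2$ and noise $\mathcal N(0,\frac{\sigma^2}dI)$.

The first term is the centralized statistical limit. The second is the cost of conveying $d$ new bits each time the error halves. The third is the cost of moving those bits across the graph before they become outdated.

**Theorem 2.** Under Assumptions 1–3, `q-SigGD` satisfies

$$\mathcal R_p\le C_p\Big(\frac{\sigma^2}{n\mu^2}+\kappa^2\Delta^2\Lambda_p\log(2nd\kappa)\Big)\quad\text{under RSI},$$

$$\mathcal R_p\le C_p\,\kappa\Big(\frac{\sigma^2}{n\mu^2}+\Delta^2\Lambda_p\log(2nd\kappa)\Big)\quad\text{under PL}.$$

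So PL alone permits exact $O(1/k)$ convergence with a fixed one-bit quantizer. For bounded $\kappa$ and $g$, Theorems 1 and 2 agree up to logarithms. A local regularity condition removes the restriction on $\kappa$.

**Theorem 3.** Suppose in addition that $X^*=\{x^*\}$ and that $\nabla f$ is differentiable at $x^*$. Then `q-SigNewton` satisfies

$$\mathcal R_p\le C_p\Big(\frac{\sigma^2}{n\mu^2}+\Delta^2\Lambda_p\log(2nd\kappa)\Big).$$

The instances of Theorem 1 belong to this class. Its minimax risk is therefore the one stated in the abstract, and it is the same for PL, RSI and strongly convex objectives, up to logarithms. For $p=2$ no bound on the degree is needed.

Good mean-square performance relies on brief, randomly timed perturbations. Light tails rule these out.

**Corollary 4.** Suppose an algorithm has the following guarantee on each instance of the form used in Theorem 1. For all large $k$, all $i$ and all $\delta\in(0,1)$, we have $e_i(k)^2\le B\log(2/\delta)/k$ with probability at least $1-\delta$. Then

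$$B\ge\frac{c\,\Delta^2D}{g^2\log n\,\log(e+n^2\mu^2\Delta^2D/\sigma^2)}.$$

**Remark 1 (network scaling).** Up to logarithms, the optimal coefficient of $\Delta^2/k$ is as follows; see Appendix B.

| Network | Coefficient |
|---|---|
| Any connected graph, $p=2$ | $d$ |
| Ring | $d+d^{2/p}n^{1-2/p}$ |
| Torus of fixed dimension $m$ | $d+d^{2/p}n^{1/m-2/p}$ |
| Bounded-degree expander or balanced binary tree | $d$ |

The spectral gap does not determine the answer. The binary tree and the two-dimensional torus both have gap of order $1/n$, yet for fixed $d$ they differ polynomially when $p>4$.

**Remark 2 (scope).** The bounds are asymptotic in $k$, and we have not optimized the transient. Theorem 1 concerns the iterate that is broadcast. It does not constrain a separate private output or an adaptive encoder.

### 5.1 Proof Sketches of Key Results

*Proof Sketch of Theorem 1.* An iterate within $O(k^{-1/2})$ of the optimum changes the law of its message very little. Information therefore spreads on the time scale $\log k$.

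We hide $d$ bits that one agent cannot yet have learned at time $K$, but that all agents must know by time $Ke^\tau$. Tracing this information backwards gives a growing random set of agents. We may slow its growth at any vertex by paying a penalty controlled by the $p$-th moment of the error. When the growth is scheduled by a potential $\varphi$, the total penalty is proportional to $\sum_{ij\in\mathcal E}|\varphi(i)-\varphi(j)|^q$. Details are in Appendix A.3.

*Proof Sketch of Theorem 2.* Decoding never fails, so $y$ follows centralized minibatch gradient descent with a small rounding error. Agent $i$ speaks with probability $O(d\lambda_i)$. Its squared perturbation is then about $\Delta^2w/(\lambda_iM)$. Lemma 2 bounds the resulting $q$-th moment. Details are in Appendix A.4.

*Proof Sketch of Theorem 3.* The acceptance test and the fallback give a crude $O(1/k)$ bound. This makes the Hessian estimate accurate, after which the fallback is too rare to matter. Details are in Appendix A.5.

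## 6 Conclusion

With a fixed random quantizer, $1/k$ is the optimal rate under both RSI and PL. On bounded-degree graphs, the network enters the optimal constant through an extremal length that depends on the moment being controlled. We leave open the logarithmic gaps, the dependence on the degree for $p>2$, and the right power of $\kappa$ outside the setting of Theorem 3. It also remains to find a single-loop primal–dual method that attains these limits.

## References

- N. Albin, M. Brunner, R. Perez, P. Poggi-Corradini, N. Wiens. Modulus on graphs as a generalization of standard graph theoretic quantities. arXiv:1504.02418, 2015.
- O. Ayaso, D. Shah, M. Dahleh. Information theoretic bounds for distributed computation over networks of point-to-point channels. *IEEE Trans. Inf. Theory*, 2010.
- T. Aysal, M. Coates, M. Rabbat. Distributed average consensus with dithered quantization. *IEEE Trans. Signal Process.*, 2008.
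- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- T. Doan, S. Maguluri, J. Romberg. Convergence rates of distributed gradient methods under random quantization: A stochastic approximation approach. *IEEE Trans. Autom. Control*, 2021.
- R. Duffin. The extremal length of a network. *J. Math. Anal. Appl.*, 1962.
- A. Dutta, T. Doan. On the $O(1/k)$ convergence of distributed gradient methods under random quantization. *IEEE Control Syst. Lett.*, 2024.
- W. Evans, L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.
- R. Gallager, B. Nakiboğlu. Variations on a theme by Schalkwijk and Kailath. *IEEE Trans. Inf. Theory*, 2010.
- D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
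- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- N. Michelusi, G. Scutari, C.-S. Lee. Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304, 2021.
- Y. Polyanskiy, Y. Wu. Dissipation of information in channels with input constraints. *IEEE Trans. Inf. Theory*, 2016.
- Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- S. Rajagopalan, L. Schulman. A coding theorem for distributed computation. *STOC*, 1994.
- A. Reisizadeh, A. Mokhtari, H. Hassani, R. Pedarsani. An exact quantized decentralized gradient descent algorithm. *IEEE Trans. Signal Process.*, 2019.
- É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.
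- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- S. Sarkar, A. Raghuvanshi, K. Chakrabarti, M. Baranwal. Quantized stochastic primal–dual methods for distributed optimization under relaxed global geometry. *UAI*, 2026. arXiv:2606.11339.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- H. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.
- A. Xu, M. Raginsky. Information-theoretic lower bounds for distributed function computation. *IEEE Trans. Inf. Theory*, 2017.

## A Detailed Proofs

### A.1 Proof of Lemma 1

Put $\gamma=2p$, $a=2\gamma+4$ and $\alpha=\sqrt{a/m}$. If $\alpha\ge1/2$, let every $\pi_r$ equal the bit.

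Otherwise let $\tilde\pi$ be the projection of $\pi$ onto $[\alpha,1-\alpha]$. Listeners observe $B_1,\dots,B_m$ and decode 1 exactly when $\sum_rB_r>m\tilde\pi$. To send 1, use

$$S_r=\alpha m+\sum_{j\le r}(B_j-\tilde\pi-\alpha),\qquad\pi_{r+1}=\min\{1,\ \tilde\pi+\alpha+a/S_r\}.$$

If $\pi_{r+1}=1$, then $S_{r+1}\ge S_r$. Otherwise $S_r>a$, and the increment has absolute value at most 1 and mean $a/S_r$. So $S_r$ stays positive. In particular $S_m=\sum_rB_r-m\tilde\pi>0$, and decoding is correct.

For $|x|\le1/a$, Taylor's theorem gives $(1+x)^{-\gamma}\le1-\gamma x+\gamma(\gamma+1)x^2$, because $(1-1/a)^{\gamma+2}\ge1/2$. Thus, when $\pi_{r+1}<1$,

$$\mathbb E[S_{r+1}^{-\gamma}\mid B_1,\dots,B_r]\le S_r^{-\gamma}\Big(1-\frac{\gamma(a-\gamma-1)}{S_r^2}\Big)\le S_r^{-\gamma}.$$

So $S_r^{-\gamma}$ is a supermartingale, and $\|a/S_r\|_\gamma\le a/(\alpha m)=\alpha$. The claim follows from $|\pi_{r+1}-\pi|\le2\alpha+a/S_r$. To send 0, exchange the roles of 0 and 1. ∎

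### A.2 Proof of Lemma 2

For $q=1$ any timed tree works, so let $q>1$. Put $J=\lceil\log_2(2n^2)\rceil$. For each probability vector $\omega$ on the agents, we construct a timed tree with all $\lambda_i\ge\min\{1/d,1/(J2^J)\}$ and

$$\sum_i\omega_i\lambda_i^{1-q}\le d^{q-1}+4g(4J\Phi_p)^q.\tag{3}$$

This suffices. The vectors $(\lambda_i^{1-q})_i$ of timed trees with that lower bound on the durations form a compact set. By the minimax theorem, its convex hull contains a point whose every coordinate is at most the right side of (3). That point is a finite mixture of timed trees.

Let $\rho_i=(\omega_i+1/n)^{1/q}\in[1/n,2]$. Give edge $ij$ the length $\max\{\rho_i,\rho_j\}$, and let $d_\rho$ be the path metric. The $q$-th powers of the edge lengths sum to at most $2g$.

Suppose a set $\mathcal N$ has at least two points, with pairwise distances at least $2r$. For $z\in\mathcal N$, apply Definition 3 to $\min\{d_\rho(z,\cdot),r\}$. It shows that the edges meeting the open ball of radius $r$ about $z$ have total $q$-th power length at least $(r/\Phi_p)^q$. These balls are disjoint, and each edge meets at most two of them. Hence

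$$|\mathcal N|\le4g(\Phi_p/r)^q.\tag{4}$$

Put $r_j=2^j/n$ and $\mathcal N_0=\mathcal V$, which is $r_0$-separated. Let $\mathcal N_j$ be a maximal $r_j$-separated subset of $\mathcal N_{j-1}$. Since $r_J\ge2n$, the set $\mathcal N_J$ is a single vertex, which we take as the root.

Join each point of $\mathcal N_{j-1}\setminus\mathcal N_j$ to $\mathcal N_j$ by a path of length less than $r_j$. Offer the duration $\rho_i/(Jr_j)$ to each vertex $i$ of this path except the last. The offers on one path sum to at most $1/J$. For non-root $i$, let $\lambda_i$ be the minimum of $1/d$ and all offers to $i$.

Each vertex reaches the root along at most $J$ of these paths. A shortest-path tree for the vertex weights $\lambda_i$ is therefore a timed tree.

To prove (3), bound $\lambda_i^{1-q}$ by $d^{q-1}$ plus the sum of the $(1-q)$-th powers of the offers to $i$. A path at level $j$ contributes at most

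$$\sum_i\rho_i^q(Jr_j/\rho_i)^{q-1}\le J^{q-1}r_j^q.$$

By (4) with $r=r_j/4$, there are at most $4g(4\Phi_p/r_j)^q$ such paths. Summing over $j$ gives (3). ∎

### A.3 Proof of Theorem 1

Let $P_x$ be the law of $Q(x)$. Define

$$\mathcal C=[l+0.4\Delta,\,l+0.6\Delta]^d,\qquad\mathcal C'=[l+\Delta/4,\,l+3\Delta/4]^d.$$

For $z\in\mathcal C'$ and $x\in[l,l+\Delta]^d$, write $\pi_j=(z_j-l)/\Delta$. Then

$$1+\chi^2(P_x\|P_z)=\prod_j\Big(1+\frac{(x_j-z_j)^2}{\Delta^2\pi_j(1-\pi_j)}\Big)\le\exp\Big(\frac{16\|x-z\|^2}{3\Delta^2}\Big).$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, it follows that

$$\mathrm{KL}(P_x\|P_z)\le6\|x-z\|^2/\Delta^2.\tag{5}$$

Also, there is $W_0=W_0(d)\in(0,1/100]$ such that $\|x-z\|^2\le W_0\Delta^2$ implies

$$\chi^2(P_x\|P_z)\le6\|x-z\|^2/\Delta^2\quad\text{and}\quad P_x\ge P_z/2.\tag{6}$$

**Lemma 3 (contraction with a penalty).** Let $z\in\mathcal C'$, and let $Y$ have law $P_X$ conditionally on $(\theta,F,X)$. Put $W=\|X-z\|^2/\Delta^2$ and $\beta=\Pr(W>W_0)$. For every $\eta>0$,

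$$I(\theta;Y\mid F)\le\eta\,I(\theta;X\mid F)+24\,\mathbb E[W\mathbf 1_{W>\eta/48}]+H_2(\beta)+\beta db.$$

*Proof.* On the event $W>W_0$, replace $X$ by $z$ and redraw $Y$ from $P_z$. The new output $Y'$ satisfies $H(Y\mid Y')\le H_2(\beta)+\beta db$. The first two terms on the right do not increase. So it suffices to treat the case $W\le W_0$.

Condition on a value of $F$. For signed measures on the corners of the cell, let $\|v\|_*^2=\sum_yv(y)^2/P_z(y)$. Split $P_X-P_z=v_{\rm lo}+v_{\rm hi}$, where $v_{\rm lo}=(P_X-P_z)\mathbf 1_{W\le\eta/48}$. By (6), the probability measure $\bar P=P_z+\mathbb Ev_{\rm lo}$ is at least $P_z/2$. Therefore

$$I(\theta;Y)\le\mathbb E\,\chi^2(P_{Y|\theta}\|\bar P)\le4\,\mathbb E\big\|\mathbb E[v_{\rm lo}\mid\theta]-\mathbb Ev_{\rm lo}\big\|_*^2+4\,\mathbb E\|v_{\rm hi}\|_*^2.$$

By (6), the second term is at most $24\,\mathbb E[W\mathbf 1_{W>\eta/48}]$, and $\|v_{\rm lo}\|_*^2\le\eta/8$. So the first term is at most $2\eta\,\mathbb E\,\mathrm{TV}(P_{X|\theta},P_X)^2$. Pinsker's inequality bounds this by $\eta I(\theta;X)$. Now average over $F$. ∎

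**The instances.** We use two kinds of families indexed by $\theta\in\mathcal C$. In the *common family*, every $\theta_i=\theta$. In the *family with source $s$*, we have $\theta_s=n\theta$ and $\theta_i=0$ for $i\ne s$. In both, the minimizer is $\theta$, and (2) shows that the Gaussian noise satisfies Assumption 3 through the standard bound $\|\mathcal N(0,1)\|_p\le\sqrt{p-1}$. Wherever agent $i$ queries, the answer is equivalent to one sample from $\mathcal N(\theta_i,\frac{\sigma^2}{d\mu^2}I)$.

Suppose that $\mathcal R_p<R$ on all these instances. It suffices to show that $R$ is at least a constant times each of the three terms in the theorem.

**Step 1: a hard hypercube.** Fix a family. For some $k_0$, the set $S$ of those $\theta\in\mathcal C$ satisfying

$$\|x_i(k)-\theta\|_p^2\le R/k\qquad\text{for all }i\text{ and all }k\ge k_0\tag{7}$$

has positive Lebesgue measure. By continuity of translation in $L^1$, for every small $r$ there is $z\in\mathcal C$ with $z+\{\pm r\}^d\subseteq S$.

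For a large integer $K'$, choose $r$ with $dr^2=100R/K'$, and let $\theta$ be uniform on this hypercube. Guess the signs of $\theta-z$ by those of $x_i(K')-z$. By (7), the expected fraction of wrong signs is at most $1/100$. Fano's inequality in each coordinate gives

$$I(\theta;x_i(K'))\ge d\,(\log2-H_2(0.01))\ge d/2.\tag{8}$$

**Step 2: the statistical term.** Use the common family. Each of the $nK'$ samples drawn before time $K'$ carries at most $d^2r^2\mu^2/(2\sigma^2)$ nats about $\theta$. So (8) gives $R\ge\sigma^2/(100n\mu^2)$.

**Step 3: the term $d\Delta^2$.** Use a source $s$, and fix an agent $i\ne s$. By almost sure convergence, we may enlarge $k_0$ and shrink $S$, keeping its measure positive, so that the following also holds. For every $\theta\in S$, with probability at least $3/4$, both $x_s(k)$ and $x_i(k)$ stay in $\mathcal C'$ for all $k\ge k_0$. In this step, let $\theta$ be uniform on $S$.

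Let $\omega$ contain the algorithm's coins, together with the samples and quantizer coins of all agents other than $s$. It is independent of $\theta$.

Define a modified sequence $Y'(k)$ of messages from $s$. Let $x'(k)$ be the iterate that agent $i$ would form from $\omega$ and $Y'(0),\dots,Y'(k-1)$. Let $Y'(k)$ be the true message before the first $k\ge k_0$ at which $x_s(k)$ or $x_i(k)$ is outside $\mathcal C'$. From that time on, draw $Y'(k)$ from $P_{z(k)}$, where $z(k)$ is the projection of $x'(k)$ onto $\mathcal C'$.

Before the exit time, $z(k)=x_i(k)$. Using $P_{z(k)}$ as the reference law, (5) and (7) give, for $k\ge k_0$,

$$I\big(\theta;Y'(k)\mid\omega,Y'(0),\dots,Y'(k-1)\big)\le\frac{6\,\mathbb E\|x_s(k)-x_i(k)\|^2}{\Delta^2}\le\frac{24R}{k\Delta^2}.$$

The first $k_0$ messages have finite entropy. Hence $I(\theta;x'(k))\le24R\Delta^{-2}\log k+O(1)$.

On the other hand, $\|x'(k)-\theta\|\le2\sqrt{R/k}$ with probability at least $1/2$. Under the product of the two marginals, this event has probability $O(k^{-d/2})$. Data processing gives $I(\theta;x'(k))\ge\frac d4\log k-O(1)$. Letting $k\to\infty$ yields $R\ge d\Delta^2/96$.

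Since $\Phi_2\le1$, the theorem is now proved for $p=2$. From here on, $q>1$.

**Step 4: tracing information backwards.** Let $\varphi$ attain $\Phi_p$, normalized to have minimum 0 and maximum 1. Take as the source an agent $s$ with $\varphi(s)=0$. For large $K$, put

$$\tau=\log(e+500Rn^2\mu^2/\sigma^2),\qquad K'=\lceil Ke^\tau\rceil,$$

and let $\theta$ be uniform on the hypercube of Step 1.

Let $\mathcal H$ consist of the algorithm's coins, all samples of agents other than $s$, the samples of $s$ before time $K$, and all messages before time $K$. It depends on $\theta$ only through $K$ samples of $s$. So

$$I(\theta;\mathcal H)\le Kd^2r^2n^2\mu^2/(2\sigma^2)\le d/10.\tag{9}$$

For a set $\mathcal U$ of agents, let $\partial\mathcal U$ be the set of its neighbors outside $\mathcal U$. If $s\notin\mathcal U$, let $Z(\mathcal U,k)$ consist of $\mathcal H$ and the messages of $\mathcal U\cup\partial\mathcal U$ at times $K,\dots,k-1$. This determines $x_i(k)$ for every $i\in\mathcal U$. Define

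$$J(\mathcal U,k)=\begin{cases}I(\theta;Z(\mathcal U,k)),&s\notin\mathcal U,\\ d\log2,&s\in\mathcal U.\end{cases}$$

For $K\le k\le K'$, (7) gives $\|x_i(k)-z\|_p^2\le\gamma\Delta^2/k$, where $\gamma=121R/\Delta^2$. So for $X=x_i(k)$, the penalty in Lemma 3 is at most

$$\operatorname{pen}(\eta,k)=24(48/\eta)^{q-1}(\gamma/k)^q+O(k^{-q}\log k).$$

Let $\mathcal B$ contain each $i\in\partial\mathcal U$ independently with a probability $\eta_i\in(0,1]$. We claim that

$$J(\mathcal U,k+1)\le\mathbb E\,J(\mathcal U\cup\mathcal B,k)+\sum_{i\in\partial\mathcal U}\operatorname{pen}(\eta_i,k).\tag{10}$$

This is trivial if $s\in\mathcal U$. Otherwise, the messages of $\mathcal U$ at time $k$ are fresh randomizations of known iterates, so they can be dropped. Now treat the messages $Y$ of the agents $i\in\partial\mathcal U$ one at a time. With $F$ denoting all other variables currently present, Lemma 3 and the chain rule give

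$$I(\theta;F,Y)\le(1-\eta_i)I(\theta;F)+\eta_iI(\theta;F,x_i(k))+\operatorname{pen}(\eta_i,k).$$

What remains at the end is the information in $Z(\mathcal U,k)$ and $(x_i(k))_{i\in\mathcal B}$. This is at most $J(\mathcal U\cup\mathcal B,k)$, which proves (10).

**Step 5: scheduling the growth.** Let $\varphi_j(i)$ be the maximum of $\varphi$ within $j$ hops of $i$. Define

$$T_j(i)=\lceil Ke^{\tau\varphi_j(i)}\rceil,\qquad\mathcal I_j(i)=\{k:T_j(i)\le k<T_{j+1}(i)\},\qquad\ell_j(i)=\sum_{k\in\mathcal I_j(i)}\frac1k.$$

The intervals $\mathcal I_j(i)$ with $0\le j<D$ partition $[T_0(i),K')$. Put $\epsilon=1/(16g^2)$, and let $\eta(i,k)=\epsilon/(k\ell_j(i))$ for $k\in\mathcal I_j(i)$. These numbers sum to $\epsilon$ over each nonempty interval.

We define random sets backwards in time, independently of the algorithm. Start from $\mathcal U_{K'}=\{i:T_0(i)=K'\}$. For $k=K'-1,\dots,K$, each $i\in\partial\mathcal U_{k+1}$ *fires* independently with probability $\eta(i,k)$. Form $\mathcal U_k$ from $\mathcal U_{k+1}$ by adding the agents that fired and all $i\ne s$ with $T_0(i)\ge k$. Every $i\notin\mathcal U_{k+1}$ has $T_0(i)\le k$, so its firing probability is defined.

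Let $b_j$ be the maximum of $\Pr(i\in\partial\mathcal U_{k+1})$ over all $i$ and $k\in\mathcal I_j(i)$, or zero if there is no such pair. An agent fires during its $j$-th interval with probability at most $\epsilon b_j$.

Suppose that $j\ge1$, $k\in\mathcal I_j(i)$, and a neighbor $i'$ of $i$ lies in $\mathcal U_{k+1}$. Then $k+1>T_j(i)\ge T_{j-1}(i')$. So $i'$ entered by firing, in one of its intervals of index at least $j-1$. Therefore

$$b_j\le g\epsilon\sum_{j'\ge j-1}b_{j'}\qquad(j\ge1).$$

Multiply by $(g+1)^j$, sum over $j$, and use $b_0\le1$. The finite sum $\Sigma=\sum_j(g+1)^jb_j$ then satisfies

$$\Sigma\le1+\epsilon(g+1)^2\Sigma\le1+\Sigma/4.$$

Hence $\Sigma\le4/3$. The source enters only by firing, so $\Pr(s\in\mathcal U_K)\le\epsilon\Sigma\le1/12$.

**Step 6: summing the penalties.** The function $J$ is monotone in $\mathcal U$, so we can iterate (10) along this process. By (8), $J(\mathcal U_{K'},K')\ge d/2$. By (9), $\mathbb EJ(\mathcal U_K,K)\le d/10+d/12$. The terms $O(k^{-q}\log k)$ sum to $o(1)$ as $K\to\infty$. We obtain

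$$\frac d2\le\frac d{10}+\frac d{12}+24\Big(\frac{48}\epsilon\Big)^{q-1}\gamma^q\sum_jb_j\sum_i\ell_j(i)^q+o(1).\tag{11}$$

As $K\to\infty$, we have $\ell_j(i)\to\tau(\varphi_{j+1}(i)-\varphi_j(i))$. The difference $\varphi_{j+1}(i)-\varphi_j(i)$ is at most the change of $\varphi$ across some edge with an endpoint within $j$ hops of $i$. Each edge arises in this way for at most $2(g+1)^j$ agents. Thus

$$\lim_{K\to\infty}\sum_i\ell_j(i)^q\le2(g+1)^j(\tau/\Phi_p)^q.$$

Since $48/\epsilon=768g^2$ and $\Sigma\le4/3$, inequality (11) gives

$$0.3\,d\le\tfrac1{12}\big(768g^2\gamma\tau/\Phi_p\big)^q.$$

Hence $R\tau\ge10^{-5}A/g^2$. Either $R>A$, or $\tau\le8\log(e+n^2\mu^2A/\sigma^2)$. Both cases give the third term. ∎

### A.4 Proof of Theorem 2

We first analyze AVG. This part applies to both algorithms.

**The slots are long enough.** Let $Z_t=\sum_i\|z_i\|_\infty$ in call $t$, with $Z_t=0$ if the call is skipped. Every integer sent in that call needs at most

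$$j_t=3+2\log_2(1+Z_t)/w$$

blocks. Clipping gives the deterministic bound $j_t=O(t^2+\log M_t)$, with constants depending only on known parameters. Since $M_t$ grows exponentially in $t$, a large $M_0$ ensures $\lfloor\lambda_0M_t\rfloor\ge2j_t^2w$ for all $t$.

All sums are then computed exactly. Consequently the query points, the estimates $y$ and the vectors $z_i$ depend only on the gradient samples.

**Accuracy.** Each query point differs from an earlier one by a bounded linear image of an earlier output, plus a bounded vector. So the $t$-th query point is deterministically $O(2^{(t-1)^2})$. For large $t$, every $\nabla f_i(y')$ therefore lies in the middle half of the clipping box.

Clipping then does not increase the error of a minibatch, and it creates a bias of $O(2^{-t^2}/M_t)$. Rounding changes the output by at most $\sqrt d\,\delta/2$. Apply (2) first within each minibatch, and then across the centered vectors $\hat g_i$. For large $t$, conditionally on earlier calls,

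$$\mathrm{AVG}(y')=\nabla f(y')+\xi+\beta,\qquad\mathbb E\xi=0,\quad\|\xi\|_p\le\frac{C_p\sigma}{\sqrt{nM_t}},\quad\|\beta\|\le\frac{\sigma}{\kappa\sqrt{nM_t}}.\tag{12}$$

**Cost of speaking.** Let $s_i(k)=\Delta|\pi_r-\pi|$ when agent $i$ speaks, and $s_i(k)=0$ otherwise. Since $X^*\subseteq[l,u]^d$, we have $\|x_i(k)-y\|\le\operatorname{dist}(y)+s_i(k)$. The triangle inequality gives

$$e_i(k)\le4\operatorname{dist}(y)+s_i(k)+\frac2n\sum_js_j(k).\tag{13}$$

Condition on the samples and the tree. Agent $i$ has at most $2d$ slots. Over the offset $U$, each slot contains a given iteration with probability at most $2\lambda_i$. Every bit receives at least $\lambda_iM_t/(8j_t^2w)$ iterations. So Lemmas 1 and 2 give

$$\mathbb E[s_i(k)^p\mid\text{samples}]^{2/p}\le\Big(\mathbb E\Big[4d\lambda_i\Big(\frac{C_p\Delta^2wj_t^2}{\lambda_iM_t}\Big)^q\,\Big|\,\text{samples}\Big]\Big)^{1/q}\le\frac{C_p\Delta^2\Lambda_pw\,j_t^2}{M_t}.\tag{14}$$

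Lemma 1 and the deterministic bound on $j_t$ also give $\mathbb Es_i(k)^{2p}=O((k^{-1}\log^4k)^p)$. This is summable, so $s_i(k)\to0$ almost surely.

**Message lengths.** Let $y''$, $\hat g_i''$ and $\delta''$ belong to the preceding executed call. Then

$$\|z_i\|_\infty\le1+\frac{\|\hat g_i-\nabla f_i(y')\|+L\|y'-y''\|+\|\hat g_i''-\nabla f_i(y'')\|+\delta''}{\delta}.$$

Write "poly" for a fixed power of $2nd\kappa p$. The lengths of consecutive executed calls differ by at most a factor poly. Suppose that

$$\mathbb E\big[\|y'-y''\|\,\mathbf 1_{\text{call }t\text{ is executed}}\big]\le\mathrm{poly}\cdot\frac{\sigma}{\mu\sqrt{nM_t}}.\tag{15}$$

Then $\mathbb EZ_t\le\mathrm{poly}$. By Markov's inequality, $\log_2(1+Z_t)$ exceeds $\log_2(1+\mathbb EZ_t)+x$ with probability at most $2^{-x}$. Hence (15) implies

$$\|j_t\|_{2p}\le C_p.\tag{16}$$

**Descent.** Under RSI, put $V(y)=\operatorname{dist}(y)^2$ and $\varrho=1$. Under PL, put $V(y)=2(f(y)-f^*)/\mu$ and $\varrho=\kappa$. In both cases, $\operatorname{dist}^2\le V\le\kappa\operatorname{dist}^2$. We claim that for large $t$, the step $y^+=y-h\,\mathrm{AVG}(y)$ satisfies

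$$\|V(y^+)\|_q\le\Big(1-\frac1{2\chi}\Big)\|V(y)\|_q+\frac{C_p\varrho\,\sigma^2}{\chi^2n\mu^2M_t}.\tag{17}$$

Under PL, smoothness gives

$$f(y^+)\le f(y)-\frac{\|\nabla f(y)\|^2}{2L}+\frac{\|\xi+\beta\|^2}{2L},$$

and (17) follows from PL and (12).

Under RSI, expanding the square gives $\|y-h\nabla f(y)-\operatorname{Proj}(y)\|^2\le(1-1/\chi)V(y)$. By (2) and Young's inequality,

$$\|V(y^+)\|_q\le\Big(1+\frac1{2\chi}\Big)\Big[\Big(1-\frac1\chi\Big)\|V(y)\|_q+(p-1)h^2\|\xi\|_p^2\Big]+(1+2\chi)h^2\|\beta\|_p^2.$$

Since $h=1/(\mu\chi)$ and $\chi=\kappa^2$, this also gives (17).

**Conclusion.** Let $y_t$ be the estimate during call $t$ of `q-SigGD`. We have $(1-\frac1{2\chi})2^{1/\lceil4\chi\rceil}\le e^{-1/(4\chi)}$. Unrolling (17) therefore gives

$$\limsup_tM_t\|V(y_t)\|_q\le\frac{C_p\varrho\,\sigma^2}{\chi n\mu^2}.$$

Also $\|y_{t+1}-y_t\|\le\operatorname{dist}(y_t)+\|\xi+\beta\|/L$. So (15), and hence (16), holds for large $t$.

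During call $t$ we have $k\le12\lceil4\chi\rceil M_t+O(1)$. Combining this with (13) and (14),

$$\limsup_kk\|e_i(k)\|_p^2\le C_p\Big(\frac{\varrho\,\sigma^2}{n\mu^2}+\chi\Delta^2\Lambda_pw\Big).$$

Finally, $\sum_t\mathbb EV(y_t)<\infty$, so (13) gives $e_i(k)\to0$ almost surely. ∎

### A.5 Proof of Theorem 3

All statements below concern large epochs $r$. By (12), there is $C_1=C_p\ge1$ such that the errors $\psi_1,\psi_2,\psi_3$ of $G_1,G_2,G_3$ have $L^p$ norm at most $C_1\mu\varepsilon$.

Put $N=\lceil2\chi\log(16\kappa)\rceil$. Apply (17) $N$ times, conditionally on the history before the fallback. Its result $y^+$ satisfies

$$\|y^+-x^*\|_p\le\tfrac14\|y-x^*\|+P\varepsilon,\qquad\text{where }P=C_pN\ge N.\tag{18}$$

Set

$$T=8C_1P,\qquad P'=3(T+C_1+P),\qquad P''=\kappa P'+C_1,\qquad\Gamma=64T^2dC_1P''.$$

All of these are at most poly. Let $y_r$ be the estimate during epoch $r$, and put $a_r=\|y_r-x^*\|_p$.

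**A crude bound.** If $y'$ is accepted, then (1) gives

$$\|y'-x^*\|\le T\varepsilon+\|\psi_3\|/\mu.\tag{19}$$

With (18), this yields $a_{r+1}\le a_r/4+(T+C_1+P)\varepsilon$. Since $\varepsilon$ shrinks by $\sqrt2$ in each epoch, eventually $a_r\le P'\varepsilon$ and $\|G_1\|_p\le P''\mu\varepsilon$.

It follows that every query point of the epoch is within $\mathrm{poly}\cdot\varepsilon$ of $x^*$ in $L^p$. For the fallback points this uses (17). So (15) and (16) hold.

**The Newton step is usually accurate.** Let $H$ be the derivative of $\nabla f$ at $x^*$. By (1), its singular values are at least $\mu$. Write

$$\nabla f(x)=H(x-x^*)+\operatorname{rem}(x).$$

At the three main query points, $\operatorname{rem}/\varepsilon\to0$ in probability as $r\to\infty$.

Each column of $\hat H$ was set during the last $d$ epochs. Its error is $(\psi_2-\psi_1)/(\Gamma\varepsilon)$, taken from that epoch, plus a term tending to zero in probability. Hence $\|\hat H-H\|$ is at most a variable of $L^p$ norm at most $2dC_1\mu/\Gamma$, plus a term tending to zero in probability.

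By Markov's inequality, outside an event of probability at most $2(2T)^{-p}+o(1)\le T^{-p}$, we have

$$\|\hat H-H\|\le\frac{\mu}{8TP''},\qquad\|G_1\|\le2TP''\mu\varepsilon,\qquad\|\operatorname{rem}(y)\|+\|\operatorname{rem}(y')\|\le\frac{\mu\varepsilon}2.$$

Let $\mathcal G$ be the event that these three bounds hold. On $\mathcal G$ the Newton step is taken, and

$$\nabla f(y')=(\hat H-H)\hat H^{-1}G_1-\psi_1-\operatorname{rem}(y)+\operatorname{rem}(y').$$

Therefore

$$\|\nabla f(y')\|\le\|\psi_1\|+\mu\varepsilon\quad\text{on }\mathcal G.\tag{20}$$

Let $\mathcal F$ be the event that the fallback runs. By (20) and Markov's inequality,

$$\Pr(\mathcal F)\le T^{-p}+\Big(\frac{2C_1}{T-1}\Big)^p\le P^{-p}.$$

**The sharp bound.** Use (20) and (1) for acceptance on $\mathcal G$. Use (19) for acceptance off $\mathcal G$, and (18) on $\mathcal F$. This gives

$$a_{r+1}\le(C_1+1)\varepsilon+\big(T\Pr(\mathcal G^c)^{1/p}+C_1\big)\varepsilon+\frac{a_r}4+P\Pr(\mathcal F)^{1/p}\varepsilon\le\frac{a_r}4+(2C_1+3)\varepsilon.$$

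So eventually $a_r\le C_p\varepsilon$.

During the three main calls, (14) and (16) give $\|s_i(k)\|_p^2\le C_p\Delta^2\Lambda_pw/M$. A fallback call is $N$ times shorter, but the Cauchy–Schwarz inequality gives

$$\|\mathbf 1_{\mathcal F}\,j_t^2\|_q\le\Pr(\mathcal F)^{1/p}\|j_t\|_{2p}^2\le C_p/N.$$

So the same bound on $\|s_i(k)\|_p^2$ holds during the fallback.

Throughout the epoch, $k\le48M+O(1)$, and (13) gives the stated risk. Almost sure convergence follows from $\sum_ra_r^2<\infty$ and $s_i(k)\to0$. ∎

## B Network Scaling of $\Phi_p$

Testing Definition 3 with the distance from an endpoint of a diameter gives a lower bound. Hölder's inequality along a shortest path gives an upper bound. Together,

$$D\,|\mathcal E|^{-1/q}\le\Phi_p\le D^{1-1/q}.\tag{21}$$

So $\Phi_p\to D$ as $p\to\infty$. On a ring, $\Phi_p=\Theta(n^{1-2/p})$. On expanders and balanced binary trees, $\Phi_p=O(\log n)$.

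Now take an $m$-dimensional torus of side $N$. Around any vertex, choose nested cubes of sides $\min\{2^j,N\}$. By the discrete Poincaré inequality and Hölder's inequality, the averages of $\varphi$ over consecutive cubes differ by $O_m(2^{j(1-m/q)})$ times the denominator in Definition 3.

Summing over $j$ gives $\Phi_p=O(\max\{1,N^{1-2m/p}\})$, with constants depending on $m$ and $p$, and with an extra factor $\log N$ when $p=2m$. The matching lower bounds come from (21) and from the indicator of a single vertex. This proves Remark 1.

*Proof of Corollary 4.* Integrating the tail bound gives $\mathcal R_p\le2qB$ for every $p>2$. Take $q=2\log_2n$. Then (21) gives $\Phi_p\ge D/2$, so $A\ge\Delta^2D/2$. The last term in Theorem 1 is increasing in $A$, and the claim follows. ∎
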